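# Restricted Tolls via Capped Marginal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonifaci, Salek and Schäfer studied non-atomic network routing games in which the toll on each arc may not exceed a given threshold. For multi-commodity networks whose latency functions are polynomials with non-negative coefficients, they bounded the inefficiency that remains when each arc charges as much of its marginal cost toll as its threshold allows. Their proof optimizes the parameters of a smoothness inequality.

We give a shorter proof of this bound, with the same constant and no parameters to optimize. We cap the marginal cost of each arc at the combined cost that players pay for it in equilibrium. The Nash flow is optimal for the capped costs, and the bound is the reciprocal of the fraction of area that survives the cap. We also give a short proof of their algorithmic result: in parallel-arc networks with affine latencies and thresholds, a cheapest flow inducible by restricted tolls can be computed in polynomial time.

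## 1 Introduction

Travellers who choose their routes selfishly ignore the delay that they inflict on others, and the resulting traffic can be far from optimal. The classical remedy is to charge them for this delay. In the Wardrop model, the *marginal cost toll* $x\ell_a'(x)$ on each arc $a$ with latency function $\ell_a$ makes the Nash flow optimal [1]. An authority, however, may be allowed to toll only some roads, and only by a limited amount.

Bonifaci, Salek and Schäfer [2] model such limits by a *threshold function* $\theta_a$ on each arc. Tolls that respect the thresholds are called *$\theta$-restricted*. They address two questions:

1. How close to the social optimum can $\theta$-restricted tolls bring the Nash flow?
2. When can the best $\theta$-restricted tolls be found efficiently?

Their answer to the first question [2, Theorem 3], which we take as their main theorem, concerns the tolls $\min\{x\ell_a'(x),\theta_a(x)\}$. Let the latencies be polynomials of degree at most $p$ with non-negative coefficients, and subdivide the arcs so that each latency is a monomial. Let $\bar\varepsilon_d$ be the least ratio of toll to latency, at the induced Nash flow, on an arc of degree $d$. Then the Nash flow costs at most

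$$
\max_{0\le d\le p}\left((1+\bar\varepsilon_d)\left(1-\frac{d}{d+1}\Big(\frac{1+\bar\varepsilon_d}{d+1}\Big)^{1/d}\right)\right)^{-1}
$$

times the optimum, where the term for $d=0$ is $1$.

**Our Results.** We reprove the answers to both questions, using no lemma from [2].

In Section 3 we treat parallel-arc networks with $m$ arcs. If the latencies and thresholds are affine, a cheapest inducible flow is found by solving $m$ convex quadratic programs, each with $O(m)$ constraints. The argument bypasses the negative-cycle characterization of inducible flows in [2], which we neither use nor reprove.

In Section 4 we prove the main theorem. Let $C$ be the social cost, $f$ the Nash flow and $f^*$ an optimal flow. The proof is the chain

$$
C(f^*)\ \ge\ \Phi(f^*)\ \ge\ \Phi(f)\ \ge\ \gamma\, C(f),
$$

where $\Phi$ arises from $C$ by capping the marginal costs, and $1/\gamma$ is the bound displayed above.

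The earlier proof introduces a parameter $\lambda$ and a two-variable supremum for each arc. It solves the supremum, finds the admissible $\lambda$, and appeals to the monotonicity of the result in the toll ratio. One elementary integral replaces all of these steps. The proof also handles polynomials directly, without subdividing arcs. The same integral yields the tight example and the bound for thresholds $\theta_a=\varepsilon\ell_a$.

Along the way we repair two details of [2], one in the algorithm and one in the tight example (Remarks 1 and 2). Statement numbers and these remarks refer to the manuscript version of [2].

**Related Work.** Meir and Parkes [11] state the argument of [2] for general perceived costs, under the name biased smoothness. Their reduction is short, but it takes the smoothness constants as input. Closely related bounds were obtained by Chen and Kempe [3] for partially altruistic players, by Christodoulou, Koutsoupias and Spirakis [4] for the price of stability of approximate equilibria, and by Ferguson, Brown and Marden [6] for bounded tolls with affine latencies.

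The ingredients of our proof have precedents. Comparing the social cost with a potential that the Nash flow minimizes is a standard method. With the potential of Beckmann, McGuire and Winsten [1], it gives the non-tight bound $p+1$ for untolled games [13]. Roughgarden and Tardos [13] also truncate latencies, from below, at their equilibrium values to prove their bicriteria bound.

The closest idea is due to Roughgarden [12]. He scales down the untolled Nash flow on each arc to the load at which the marginal cost equals the equilibrium latency. In the untolled case, this is the load at which our cap starts to bind. Correa, Schulz and Stier-Moses [5] read the price of anarchy off areas determined by the latency curve. Like the smoothness proofs, ours uses the variational inequality (1) below. Our contribution is the choice of potential, which makes the potential method tight for restricted tolls.

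Optimal tolls on parallel arcs were first computed in polynomial time by Hoefer, Olbrich and Skopalik [8], for affine latencies and thresholds in $\{0,\infty\}$. Harks et al. [7] and Jelinek, Klaas and Schäfer [9] study the problem further. Ordering parallel arcs by free-flow latency and treating the common equilibrium cost as a variable, as we do, are standard devices.

## 2 Preliminaries

An instance consists of a directed graph $G=(V,A)$ and commodities $i\in[k]$, each with a source $s_i$, a sink $t_i$ and a demand $r_i>0$. Each arc $a$ has a continuous, non-decreasing latency function $\ell_a\ge 0$ and a threshold function $\theta_a\ge0$, where $\theta_a=\infty$ is allowed.

A *feasible flow* $f$ distributes each demand $r_i$ over the simple $s_i,t_i$-paths. We write $f_a$ for its load on arc $a$. Its cost is $C(f)=\sum_a f_a\ell_a(f_a)$, and $f^*$ denotes a feasible flow of minimum cost.

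Tolls $\tau=(\tau_a)_{a\in A}$, measured in units of latency, are *$\theta$-restricted* if $0\le\tau_a(x)\le\theta_a(x)$ for all $a$ and all $x\ge0$. A feasible flow $f$ is a *Nash flow induced by $\tau$* if each commodity uses only shortest paths with respect to the *combined costs*

$$
\pi_a:=\ell_a(f_a)+\tau_a(f_a).
$$

Such a flow exists whenever the tolls are continuous [1]. If $D_i$ is the distance from $s_i$ to $t_i$ with respect to $\pi$, then every feasible flow $x$ satisfies

$$
\sum_{a}\pi_a x_a\ \ge\ \sum_i r_iD_i\ =\ \sum_a\pi_a f_a. \tag{1}
$$

A flow is *inducible* if it is a Nash flow induced by some $\theta$-restricted tolls. As in [2], tolls are judged by the best Nash flow that they induce. Thus $\theta$-restricted tolls are *optimal* if they induce a cheapest inducible flow. The *efficiency* of $\theta$-restricted tolls is the infimum of $C(f)/C(f^*)$ over inducible flows $f$.

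## 3 Computing optimal θ-restricted tolls

In this section the network consists of parallel arcs $1,\dots,m$ and carries one commodity of demand $r$. We number the arcs so that $\ell_1(0)\le\dots\le\ell_m(0)$.

### 3.1 Inducible flows in parallel-arc networks

The idea is to guess the last used arc $j$ and to make the equilibrium cost $L$ a variable. For $j\in[m]$, consider the following program in the variables $(f,L)$:

$$
\begin{aligned}
\min\quad & C(f)\\
\text{s.t.}\quad & \textstyle\sum_a f_a=r,\quad f\ge0,\\
& f_a=0 && \text{for } a>j,\\
& \ell_a(f_a)\le L && \text{for } a\le j,\\
& L\le \ell_a(f_a)+\theta_a(f_a) && \text{for all } a.
\end{aligned}\tag{$Q_j$}
$$

**Lemma 1.** *A flow $f$ is inducible if and only if $(f,L)$ is feasible for $(Q_j)$ for some $j$ and $L$. In that case $f$ is induced by the $\theta$-restricted tolls*

$$
\tau_a(x)=\min\big\{\theta_a(x),\ \max\{0,\,L-\ell_a(f_a)\}\big\}. \tag{2}
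$$

*Proof.* Let $(f,L)$ be feasible for $(Q_j)$. By the last constraint, the tolls (2) give $\pi_a=\max\{\ell_a(f_a),L\}$. This is at least $L$ on all arcs, and it equals $L$ on the arcs $a\le j$, which carry all the flow. So $f$ is a Nash flow.

Conversely, let $f$ be induced by $\theta$-restricted tolls. Let $L=\min_a\pi_a$, and let $j$ be the last used arc. Every arc has $L\le\pi_a\le\ell_a(f_a)+\theta_a(f_a)$. Every used arc has $\ell_a(f_a)\le\pi_a=L$. Every unused arc $a<j$ has $\ell_a(f_a)=\ell_a(0)\le\ell_j(0)\le\ell_j(f_j)\le L$. So $(f,L)$ is feasible for $(Q_j)$. $\square$

### 3.2 Computing optimal tolls

We use the theorem of Kozlov, Tarasov and Khachiyan [10]: given a rational polyhedron and a rational convex quadratic function that is bounded below on it, one can find an exact minimizer, or detect that the polyhedron is empty, in polynomial time.

**Theorem 1** ([2, Corollary 3]). *Consider a parallel-arc instance with rational data in which every latency is affine and every threshold is affine or infinite. A cheapest inducible flow, and $\theta$-restricted tolls that induce it, can be computed in polynomial time.*

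*Proof.* Omit the constraints with $\theta_a=\infty$. Each $(Q_j)$ then minimizes a non-negative convex quadratic function over a polyhedron. Solve all $m$ programs. At least one is feasible, because the untolled Nash flow is inducible. Return the best solution together with the tolls (2). By Lemma 1, this minimizes $C$ over the inducible flows. $\square$

*Remark 1.* Algorithm 1 of [2] instead guesses a value $z$ among the numbers $\ell_a(0)+\theta_a(0)$ and $\infty$. It requires $\ell_a(f_a)\le z$ and $\ell_a(f_a)\le\ell_{b}(f_{b})+\theta_{b}(f_{b})$ for all arcs $a,b$ of free-flow latency at most $z$, including unused ones. This can exclude every flow. For $\ell_1(x)=x$, $\ell_2(x)=2$, $\theta=0$ and $r=1$, the guess $z=0$ requires $1\le0$, while $z=2$ and $z=\infty$ require $2\le f_1\le1$. Guessing the last used arc avoids this problem.

## 4 General efficiency of θ-restricted tolls

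We return to arbitrary multi-commodity networks and assume that $\ell_a(x)=\sum_{d=0}^p q_{a,d}\,x^d$ with all $q_{a,d}\ge0$. The tolls proposed in [2] are

$$
\tau_a(x)=\min\{x\ell_a'(x),\ \theta_a(x)\}. \tag{3}
$$

The constant in the bound is an area. The marginal cost of the latency function $u^d$ is $(d+1)u^d$, and the area under it over $[0,1]$ is $1$. For $\varepsilon\ge0$, the part of this area that lies below height $1+\varepsilon$ is

$$
\gamma(d,\varepsilon):=\int_0^1\min\{(d+1)u^d,\ 1+\varepsilon\}\,du. \tag{4}
$$

For $\varepsilon\ge d$ this equals $1$. For $d\ge 1$ and $\varepsilon\le d$, the two curves meet at $t=\big(\frac{1+\varepsilon}{d+1}\big)^{1/d}\le 1$, so

$$
\gamma(d,\varepsilon)=t^{d+1}+(1+\varepsilon)(1-t)=(1+\varepsilon)\left(1-\frac{d}{d+1}\Big(\frac{1+\varepsilon}{d+1}\Big)^{1/d}\right). \tag{5}
$$

**Theorem 2.** *Let the latencies be polynomials as above, and let $f$ be any Nash flow induced by tolls $\tau$. Suppose that $\varepsilon_0,\dots,\varepsilon_p\ge0$ satisfy*

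$$
\sum_{d=0}^p\varepsilon_d\,q_{a,d}\,f_a^d\ \le\ \tau_a(f_a)\ \le\ f_a\ell_a'(f_a)\qquad\text{for all }a\in A. \tag{6}
$$

*Then $C(f)\le C(f^*)/\gamma$, where $\gamma:=\min_{0\le d\le p}\gamma(d,\varepsilon_d)$.*

*Proof.* Let $m_a(y)=(y\ell_a(y))'=\sum_d(d+1)q_{a,d}\,y^d$ be the marginal cost of arc $a$, so that $C(x)=\sum_a\int_0^{x_a}m_a(y)\,dy$. Cap it at the constant $\pi_a=\ell_a(f_a)+\tau_a(f_a)$:

$$
g_a(y):=\min\{m_a(y),\pi_a\},\qquad \Phi(x):=\sum_a\int_0^{x_a}g_a(y)\,dy.
$$

We show that $C(f^*)\ge\Phi(f^*)\ge\Phi(f)\ge\gamma\,C(f)$. The first inequality holds because $m_a\ge g_a$.

For the second, $g_a$ is non-decreasing, and $g_a(f_a)=\pi_a$ by the upper bound in (6). Hence, using (1),

$$
\Phi(f^*)-\Phi(f)=\sum_a\int_{f_a}^{f_a^*}g_a(y)\,dy\ \ge\ \sum_a\pi_a(f_a^*-f_a)\ \ge\ 0.
$$

For the third, the lower bound in (6) gives $\pi_a\ge\sum_d(1+\varepsilon_d)q_{a,d}f_a^d$. A minimum of two sums is at least the sum of the termwise minima, so

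$$
g_a(uf_a)\ \ge\ \sum_d q_{a,d}\,f_a^d\,\min\{(d+1)u^d,\ 1+\varepsilon_d\}.
$$

Integrating over $u\in[0,1]$ and multiplying by $f_a$ gives $\int_0^{f_a}g_a(y)\,dy\ge\gamma f_a\ell_a(f_a)$. Sum over the arcs. $\square$

The main theorem of [2] is stated after subdividing the arcs into monomials, and it is a special case. For monomial latencies, let $\bar\varepsilon_d$ be the minimum of $\tau_a(f_a)/\ell_a(f_a)$ over the arcs of degree $d$ with $\ell_a(f_a)>0$. Put $\bar\varepsilon_d=d$ if there is no such arc. Including arcs with $\ell_a(f_a)=0$ under some convention for $0/0$ could only lower $\bar\varepsilon_d$, which by (4) would only weaken the bound.

**Corollary 1** ([2, Theorem 3]). *Let the latencies be monomials of degree at most $p$ with non-negative coefficients, and let the thresholds be arbitrary. Every Nash flow $f$ induced by the tolls (3) satisfies*

$$
C(f)\ \le\ \max_{0\le d\le p}\left((1+\bar\varepsilon_d)\left(1-\frac{d}{d+1}\Big(\frac{1+\bar\varepsilon_d}{d+1}\Big)^{1/d}\right)\right)^{-1} C(f^*),
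$$

*where the term for $d=0$ is $1$.*

*Proof.* The tolls (3) satisfy (6) with $\varepsilon_d=\bar\varepsilon_d$. Moreover $\bar\varepsilon_d\le d$, since $x\ell_a'(x)=d\,\ell_a(x)$ on an arc of degree $d$. Apply Theorem 2 and (5). $\square$

It is instructive to compare $\Phi$ with the usual potential. For the tolls (3), that potential integrates $\min\{m_a(y),\ \ell_a(y)+\theta_a(y)\}$. Ours in effect freezes the second entry at $y=f_a$. The flow $f$ is still a minimizer, but for non-decreasing thresholds more of the area under $m_a$ on $[0,f_a]$ is retained.

For the remaining two statements we rewrite the area as

$$
\gamma(d,\varepsilon)=\min_{0\le t\le1}\big(t^{d+1}+(1+\varepsilon)(1-t)\big). \tag{7}
$$

Indeed, the expression in parentheses integrates the first entry of the minimum in (4) over $[0,t]$ and the second over $[t,1]$. It is therefore at least $\gamma(d,\varepsilon)$. Equality holds at the point where the curves meet, or at $t=1$ if $\varepsilon\ge d$.

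The bound is attained on a Pigou network, as in the lower bound of [4].

**Theorem 3** (cf. [2, Theorem 4]). *For every integer $p\ge1$ and every $\delta\in[0,p]$, there is an instance with two parallel arcs and monomial latencies of degree at most $p$ in which the efficiency of $\theta$-restricted tolls is $1/\gamma(p,\delta)$. In this instance the tolls (3) have $\bar\varepsilon_p=\delta$, and Corollary 1 holds with equality.*

*Proof.* Take unit demand and

$$
\ell_1(x)=x^p,\quad\theta_1(x)=\delta x^p,\qquad\ell_2(x)=1+\delta,\quad\theta_2(x)=0.
$$

Under any $\theta$-restricted tolls, $\pi_1\le(1+\delta)f_1^p$ and $\pi_2=1+\delta$. So the only Nash flow is $(1,0)$, and it has cost $1$. By (7), the optimal cost is $\gamma(p,\delta)$. The tolls (3) give $\bar\varepsilon_p=\delta$ and $\bar\varepsilon_d=d$ for $d<p$. $\square$

*Remark 2.* The example in [2] has $\ell_2=1$ in place of $1+\delta$. For $p=1$ and $\delta=1/2$, its ratio is $28/27$, which falls short of the bound $16/15$.

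Finally, suppose that no toll may exceed a fixed multiple of the latency.

**Corollary 2** ([2, Corollary 5]). *Let the latencies be polynomials of degree at most $p$ with non-negative coefficients, and let $\theta_a=\varepsilon\ell_a$ for all $a$ and some $\varepsilon\ge0$. Every Nash flow $f$ induced by the tolls (3) satisfies $C(f)\le C(f^*)/\gamma(p,\varepsilon)$. In particular, $f$ is optimal if $\varepsilon\ge p$.*

*Proof.* Taking termwise minima in (3) shows that (6) holds with $\varepsilon_d=\min\{d,\varepsilon\}$. By (4) we have $\gamma(d,\varepsilon_d)=\gamma(d,\varepsilon)$, and by (7) this is non-increasing in $d$. Apply Theorem 2. $\square$

## References

1. M. Beckmann, C. B. McGuire, and C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.
2. V. Bonifaci, M. Salek, and G. Schäfer. Efficiency of restricted tolls in non-atomic network routing games. Manuscript; conference version in *Proc. 4th Symp. on Algorithmic Game Theory*, LNCS 6982, pages 302–313, 2011.
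3. P.-A. Chen and D. Kempe. Altruism, selfishness, and spite in traffic routing. In *Proc. 9th ACM Conf. on Electronic Commerce*, 2008.
4. G. Christodoulou, E. Koutsoupias, and P. G. Spirakis. On the performance of approximate equilibria in congestion games. In *Proc. 17th European Symp. on Algorithms*, pages 251–262, 2009.
5. J. R. Correa, A. S. Schulz, and N. E. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior*, 64:457–469, 2008.
6. B. L. Ferguson, P. N. Brown, and J. R. Marden. The effectiveness of subsidies and tolls in congestion games. arXiv:2102.09655, 2021.
7. T. Harks, I. Kleinert, M. Klimm, and R. H. Möhring. Computing network tolls with support constraints. *Networks*, 65(3):262–285, 2015.
8. M. Hoefer, L. Olbrich, and A. Skopalik. Taxing subnetworks. In *Proc. 4th Workshop on Internet and Network Economics*, pages 286–294, 2008.
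9. T. Jelinek, M. Klaas, and G. Schäfer. Computing optimal tolls with arc restrictions and heterogeneous players. In *Proc. 31st Symp. on Theoretical Aspects of Computer Science*, pages 433–444, 2014.
10. M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.
11. R. Meir and D. C. Parkes. Playing the wrong game: Bounding externalities in diverse populations of agents. arXiv:1411.1751.
12. T. Roughgarden. The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2):341–364, 2003.
13. T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49(2):236–259, 2002.
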